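# Stable Smooth Data Fitting over Arbitrary Metric Spaces: A Finiteness Principle and Optimal Persistence B-Spline Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A persistence diagram can be vectorized by fitting a smooth function to values attached to its points. This is useful only if the fit changes little when the points move. We determine, up to constant factors, when such fits exist. Consider fitting problems on $\mathbb R^d$, with closed convex constraints on the values in $\mathbb R^n$, indexed by an arbitrary metric space. For $s\ge1$, we ask for solutions that are bounded in the Hölder space $C^s$ and depend on the index in a Lipschitz way for the supremum norm. We prove that they exist if and only if every $2^N$ of the constraints can be met in this way with a uniform bound, where $N$ is the dimension of the space of Taylor polynomials. The constant lost does not depend on the metric space. The theorem contains both the smooth selection theorem of Fefferman, Israel and Luli and the Lipschitz selection theorem of Fefferman and Shvartsman in $\mathbb R^n$. As an application, we treat diagrams whose attached values lie within $\varepsilon$ of a function in the unit ball of $C^s$, $1<s\le4$, that vanishes on the diagonal. On fine enough grids they have uniformly smooth B-spline fits with error $O(\varepsilon)$ and stability coefficient $O(1/\varepsilon)$. This holds for the bottleneck distance and every Wasserstein distance, whatever the number of points, and the order $1/\varepsilon$ is optimal.

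## 1 Introduction

Persistent homology records the topological features of a data set in a persistence diagram (PD). Most learning algorithms take vectors as input, so one looks for maps from PDs to vectors that are Lipschitz for the distances between PDs. The Lipschitz constant of such a map is its *stability coefficient*.

Dong, Lin and Zhou (2019) approached this task through data fitting. They attach an *eminence value* to each point of a PD, fit these values with a bicubic spline, and output the control grid, called the persistence B-spline grid (PBSG). They prove 1-Wasserstein stability for diagrams matched point to point. Their bound grows with the grid size and with the number of least-squares iterations, and they leave the best coefficient undetermined.

Behind this lies a question about every fitting method. Accuracy, smoothness and stability compete: two nearby data points force a slope on an accurate fit, and a smooth fit carries that slope far away. Given a family of data sets and a distance between them, which combinations of the three can be achieved? We answer this up to constant factors, with no restriction on the family or the distance.

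### 1.1 Related Work

**Vector representations.** Persistence images (Adams et al., 2017) and the scale space kernel (Reininghaus et al., 2015) sum a feature over the points of a diagram and are 1-Wasserstein stable. Landscapes (Bubenik, 2015) are bottleneck stable in the supremum norm. None of these is required to fit prescribed values.

**Fitting one data set.** Fefferman (2005) proved the finiteness principle conjectured by Brudnyi and Shvartsman. It says that data have an interpolant of controlled $C^{m,1}$ norm if all their subsets of a certain bounded size do. Bierstone and Milman (2007) and Shvartsman (2008) reduced that size to $2^N$. Fefferman, Israel and Luli (2016) extended the principle to convex constraints on the values. These theorems do not control how the solution changes when the data sites move.

**Lipschitz selection.** Fefferman and Shvartsman (2018) proved a finiteness principle for Lipschitz selections from convex sets of bounded dimension over any metric space. They first treat spaces of bounded Nagata dimension, which have Whitney partitions of unity. They reach general spaces through metric trees and Steiner-type points. The last step needs bounded dimension, whereas the smooth fits of a data set form an infinite-dimensional convex set. Diagram space also offers no geometric shortcut, because every finite metric space embeds isometrically in it for the bottleneck distance (Bubenik and Wagner, 2020).

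### 1.2 Contributions of the Present Study

1. **A finiteness principle for stable fitting (Theorem 10).** For convex constraints indexed by any metric space, the best joint bound on smoothness and stability is determined, up to a constant, by subproblems with at most $2^N$ constraints. No accuracy is lost. For scalar fits in the plane with Lipschitz gradient, eight constraints suffice.
2. **Optimal stability coefficients (Theorem 12).** Data within $\varepsilon$ of the unit ball of $C^s$ have uniformly smooth fits with error $2\varepsilon$ and Hausdorff stability coefficient $O(1/\varepsilon)$. Exact data from this ball at $b$-separated sites have interpolants with coefficient $O(b^{-s})$. Both orders are optimal when $s>1$ and $d\ge2$.
3. **Optimal grids (Theorem 13).** For $1<s\le4$ and grid size at least $\varepsilon^{-1/s}$, the order $1/\varepsilon$ is attained by B-spline grids in all Wasserstein distances at once, and it cannot be improved.

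The proof follows the plan of Fefferman (2005) and Fefferman, Israel and Luli (2016). Convex sets of candidate jets, Helly's theorem, monotonic labels and induction on labels all come from that work. Lemma 8 is a determinant version of their relabeling argument, and Lemma 4 adapts the tree argument of Shvartsman (2008).

The new ingredient is the partition of unity. We never cut the parameter space into small pieces. We group parameters, however far apart, according to the polynomial that approximates their fit at the local scale. These groups have bounded overlap because polynomials form a finite-dimensional space.

## 2 Background

Vectors carry the maximum norm $|\cdot|$. For a multi-index $\beta$, $|\beta|$ denotes its order.

### 2.1 B-Spline Function

For $h\ge4$, let $B_1,\dots,B_h$ be the cubic B-splines on $[0,1]$ with uniform mesh $H=1/(h-3)$ and fourfold end knots. A grid $\mathbf z\in\mathbb R^{h\times h}$ defines
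$$S(u,v)=\sum_{i,j}z_{ij}B_i(u)B_j(v).$$
This function is $C^2$, and $\|S\|_\infty\le|\mathbf z|$.

### 2.2 Marked Persistence Diagrams

We use normalized birth–persistence coordinates $(u,v)$. A *marked diagram* $D$ is a finite multiset of triples $(u,v,z)\in[0,1]\times(0,1]\times\mathbb R$, where the mark $z$ is the eminence value. The diagonal is $\Delta=[0,1]\times\{0\}\times\{0\}$.

For $1\le p\le\infty$, $W_p(D,D')$ is the least $\ell_p$ norm of the displacements in a matching of $D$ and $D'$, where any point may be matched to $\Delta$. Thus $W_\infty$ is the bottleneck distance. The Hausdorff distance satisfies
$$d_H(D\cup\Delta,D'\cup\Delta)\le W_\infty(D,D')\le W_p(D,D').\tag{1}$$

### 2.3 Smooth Functions and Jets

Fix integers $d,n\ge1$ and a real $s\ge1$. Write $s=m+\alpha$ with $m$ an integer and $0<\alpha\le1$. For $F:\mathbb R^d\to\mathbb R^n$, put
$$\|F\|_s=\max\Big\{\max_{|\beta|\le m}\|\partial^\beta F\|_\infty,\ \max_{|\beta|=m}\sup_{x\ne y}\frac{|\partial^\beta F(x)-\partial^\beta F(y)|}{|x-y|^\alpha}\Big\}.$$
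This is the norm of $C^s=C^{m,\alpha}$. Constants $c,C$ depend only on $d,n,s$ unless stated otherwise.

Let $\mathcal P$ be the space of $\mathbb R^n$-valued polynomials of degree at most $m$, and let
$$N=\dim\mathcal P=n\binom{m+d}{d}.$$
The *jet* $J_xF\in\mathcal P$ is the Taylor polynomial of $F$ at $x$. Let $\mathcal M$ be the set of pairs $\mu=(\beta,i)$ with $|\beta|\le m$ and $1\le i\le n$, and put $|\mu|=|\beta|$. The *coordinates* and the norm of $P\in\mathcal P$ at $(x,\delta)$ are
$$c_\mu(P;x,\delta)=\delta^{|\beta|-s}\,\partial^\beta P_i(x)/\beta!,\qquad |P|_{x,\delta}=\max_\mu|c_\mu(P;x,\delta)|.$$
For $\mathcal A\subset\mathcal M$, let $\pi_{\mathcal A}(P;x,\delta)$ be the vector of coordinates indexed by $\mathcal A$. The definition and Taylor's formula give
$$|P|_{x,\delta'}\le(\delta/\delta')^\alpha|P|_{x,\delta}\qquad(\delta\le\delta'),\tag{2}$$
$$|c_\mu(P;x',\delta)-c_\mu(P;x,\delta)|\le C\frac{|x-x'|}{\delta}|P|_{x,\delta}\qquad(|x-x'|\le\delta),\tag{3}$$
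$$|P|_{x',\delta'}\le C(L)|P|_{x,\delta}\qquad(\delta\le L\delta',\ |x-x'|\le L\delta').\tag{4}$$

## 3 Method

Section 3.1 states the fitting problem. Section 3.2 translates it into a problem about jets. Section 3.3 introduces the labels used in the induction. Lemmas 2–5 are proved in the Appendix.

### 3.1 Fitting Families

Let $(T,\rho)$ be a metric space, for example a set of diagrams, and put $X=\mathbb R^d\times T$. We write $\xi=(x,t)$, $\xi'=(x',t')$ and $\zeta=(y,\tau)$. Each $\xi\in X$ carries a closed convex set $K(\xi)\subset\mathbb R^n$. A data point with a tolerance gives an interval, and $K(\xi)=\mathbb R^n$ where there are no data.

**Definition 1 (Family).** A *family* indexed by $T'\subset T$ is a collection $\mathbf F=(F_t)_{t\in T'}$ of functions in $C^s$. Its norm is
$$\|\mathbf F\|=\max\Big\{\sup_t\|F_t\|_s,\ \sup_{t\ne t'}\frac{\|F_t-F_{t'}\|_\infty}{\rho(t,t')}\Big\}.$$
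It *fits* a set $S\subset\mathbb R^d\times T'$ if $F_t(x)\in K(x,t)$ for all $(x,t)\in S$.

Multiplying $\rho$ by a constant sets any desired balance between smoothness and stability.

### 3.2 Fields of Jets

Give $X$ the metric
$$r(\xi,\xi')=\max\{|x-x'|,\ \rho(t,t')^{1/s}\},$$
with closed balls $B(\xi,\delta)$. A *field* on $\Omega\subset X$ is a collection $\mathbf P=(P_\xi)_{\xi\in\Omega}$ of elements of $\mathcal P$. Put
$$[\mathbf P]=\sup_{\xi\ne\xi'}|P_\xi-P_{\xi'}|_{x,r(\xi,\xi')},\qquad\|\mathbf P\|=\max\Big\{[\mathbf P],\ \sup_\xi|P_\xi|_{x,1}\Big\}.$$
The field is *admissible* if $P_\xi(x)\in K(\xi)$ for all $\xi\in\Omega$.

**Lemma 2.** *(a) The jets $J_xF_t$ of a family $\mathbf F$ form a field of norm at most $C\|\mathbf F\|$.*

*(b) If $\mathbf P$ is a field on $X$ of finite norm, then $F_t(x)=P_{(x,t)}(x)$ defines a family of norm at most $C\|\mathbf P\|$.*

Let $\theta:X\to\mathbb R$ be smooth in the first variable. Call it an *$(L,\delta)$-multiplier* on a ball if
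$$|\partial^\beta\theta(y,\tau)|\le L\delta^{-|\beta|},\qquad|\partial^\beta\theta(y,\tau)-\partial^\beta\theta(y,\tau')|\le L\delta^{-|\beta|-s}\rho(\tau,\tau')$$
on that ball for $|\beta|\le m+1$. For $G\in\mathcal P$, write $\theta\odot_\xi G=J_x(\theta(\cdot,t)G)$.

**Lemma 3.** *Let $\theta$ be an $(L,\delta)$-multiplier on $B(\xi,r)$, and let $|G|_{x,\delta}\le M$. Then $|\theta\odot_\xi G|_{x,\delta}\le CLM$. If also $0<r=r(\xi,\xi')\le\delta$ and $|G-G'|_{x,r}\le M$, then*
$$|\theta\odot_\xi G-\theta\odot_{\xi'}G'|_{x,r}\le CLM.$$

**Lemma 4.** *Suppose that every set of at most $2^N$ points of $X$ carries an admissible field of norm at most $1$. Then every set of at most $k$ points carries one of norm at most $C_k$, a constant depending only on $k,d,n,s$.*

The main task is to remove the dependence on $k$.

### 3.3 Candidate Sets and Labels

Put $k_0=0$ and $k_{\ell+1}=(N+1)k_\ell+1$. Let $\Gamma_\ell(\xi,M)$ consist of the $P\in\mathcal P$ with the following property. For every $S\subset X$ with at most $k_\ell$ points, some admissible field on $S\cup\{\xi\}$ has norm at most $M$ and equals $P$ at $\xi$.

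These sets are compact and convex. They decrease with $\ell$ and increase with $M$. Their elements satisfy $P(x)\in K(\xi)$ and $|P|_{x,1}\le M$.

Given $(x,\delta)$ and a multi-index $\kappa$, put $G^\kappa=J_x\big(((\cdot-x)/\delta)^\kappa G\big)$. In coordinates at $(x,\delta)$ this is a *shift*: it moves entry $(\beta,i)$ to $(\beta+\kappa,i)$ and discards entries of order above $m$.

**Lemma 5.** *(a) If every set of at most $k_{\ell+1}$ points carries an admissible field of norm at most $M$, then $\Gamma_\ell(\xi,M)\ne\emptyset$ for all $\xi$.*

*(b) If $P\in\Gamma_{\ell+1}(\xi,M)$ and $r=r(\xi,\xi')>0$, then some $P'\in\Gamma_\ell(\xi',M)$ satisfies $|P-P'|_{x,r}\le M$ and $|P-P'|_{x',r}\le M$.*

*(c) If $\delta\le1$, $P\pm G\in\Gamma_\ell(\xi,M)$ and $|G|_{x,\delta}\le M$, then $P\pm G^\kappa\in\Gamma_\ell(\xi,CM)$ for $|\kappa|\le m$.*

A *label* is a set $\mathcal A\subset\mathcal M$ such that $(\beta,i)\in\mathcal A$ implies $(\beta+\kappa,i)\in\mathcal A$ whenever $|\beta+\kappa|\le m$. By Taylor's formula, if $\pi_{\mathcal A}(P;x,\delta)=0$ for a label $\mathcal A$ at one $(x,\delta)$, then the same holds at every $(x,\delta)$. The *weight* of any subset $\mathcal A\subset\mathcal M$ is
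$$w(\mathcal A)=\sum_{\mu\in\mathcal A}(s-|\mu|).$$

**Definition 6 (Freedom).** Let $\mathcal A$ be a label, $A\ge1$ and $R\in\mathcal P$. We call $\Gamma_\ell$ *$(\mathcal A,A)$-free at $(\xi,R,\delta)$* if, for every $u\in\mathbb R^{\mathcal A}$ with $|u|\le1/A$, some $P\in\Gamma_\ell(\xi,A)$ satisfies
$$|P-R|_{x,\delta}\le A,\qquad\pi_{\mathcal A}(P-R;x,\delta)=u.$$
For $\mathcal A=\emptyset$ only the inequality is required.

## 4 Stability of Fitting Families

The proof has three steps.

1. Freedom persists under small changes. If two candidate jets differ greatly outside the free coordinates, a label of greater weight becomes free at smaller scales.
2. A core lemma builds admissible fields on finite sets, by induction on the weight.
3. The finiteness principle follows by compactness.

### 4.1 Stability and Improvement of Labels

**Lemma 7.** *(a) For each $A\ge1$ there is $\eta=\eta(A)\in(0,1)$ with the following property. Suppose that $\Gamma_{\ell+1}$ is $(\mathcal A,A)$-free at $(\xi,R,\delta)$, that $r(\xi,\xi')\le\eta\delta$, and that $|R-R'|_{x,\delta}\le\eta$. Then $\Gamma_\ell$ is $(\mathcal A,2A)$-free at $(\xi',R',\delta)$.*

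*(b) Suppose that $\Gamma_\ell$ is $(\mathcal A,A)$-free at $(\xi,R,\delta_0)$. Then there are $U\in\Gamma_\ell(\xi,A)$ and $H_\mu\in\mathcal P$, $\mu\in\mathcal A$, such that $|U-R|_{x,\delta_0}\le A$, $\pi_{\mathcal A}(U-R;x,\delta_0)=0$, and*
$$U\pm\frac{H_\mu}{NA}\in\Gamma_\ell(\xi,A),\qquad\pi_{\mathcal A}(H_\mu;x,\delta_0)=e_\mu,\qquad|H_\mu|_{x,\delta_0}\le A^2.\tag{5}$$
*Here $e_\mu$ is the standard basis vector.*

**Proof.** (a) Given $u$, take $P$ from Definition 6. Lemma 5(b) and (2) give $P'\in\Gamma_\ell(\xi',A)$ with $|P-P'|_{x,\delta}\le A\eta^\alpha$. If $\xi'=\xi$, take $P'=P$. By (3), the coordinates of $P'-R'$ at $(x',\delta)$ differ from those of $P-R$ at $(x,\delta)$ by at most $CA\eta^\alpha$. Choose $\eta$ so that this is at most $1/(2A)$.

Consider the compact convex set
$$Y=\{\pi_{\mathcal A}(P'-R';x',\delta):\ P'\in\Gamma_\ell(\xi',2A),\ |P'-R'|_{x',\delta}\le2A\}.$$
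It comes within $1/(2A)$ of every point of the cube of radius $1/A$. Its support function is therefore at least that of the cube of radius $1/(2A)$, so $Y$ contains that cube.

(b) For $\mathcal A=\emptyset$ this is the definition. Otherwise let $P_\mu^\pm$ correspond to $u=\pm e_\mu/A$. Let $U$ be the average of these $2\#\mathcal A$ polynomials, and put $H_\mu=A(P_\mu^+-P_\mu^-)/2$. Replacing $P_\mu^\mp$ by $P_\mu^\pm$ in the average shows that $U\pm H_\mu/(A\,\#\mathcal A)\in\Gamma_\ell(\xi,A)$. Convexity gives (5). ∎

**Lemma 8.** *For each $A\ge1$ there are $\Lambda>A$, $q>1$ and $A_1\ge1$ with the following property. Let $0<\delta_1\le\delta_0\le1$, and let $U\in\Gamma_\ell(\xi,A)$ and $(H_\mu)_{\mu\in\mathcal A}$ satisfy (5). Suppose that $H_*\in\mathcal P$ satisfies*
$$U+H_*\in\Gamma_\ell(\xi,A),\qquad|\pi_{\mathcal A}(H_*;x,\delta_1)|\le A,\qquad|H_*|_{x,\delta_1}\ge\Lambda.$$
*Then for every $0<\delta\le\delta_1/q$ there are a label $\mathcal B$ and a polynomial $R$ such that $w(\mathcal B)>w(\mathcal A)$, $|R-U|_{x,\delta}\le1$, and $\Gamma_\ell$ is $(\mathcal B,A_1)$-free at $(\xi,R,\delta)$.*

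The proof is given in the Appendix.

### 4.2 The Core Lemma

Let $j(\mathcal A)$ be the number of distinct weights of subsets of $\mathcal M$ that exceed $w(\mathcal A)$. Put $\ell(\mathcal A)=2j(\mathcal A)+1$.

**Lemma 9.** *Let $\mathcal A$ be a label, $A\ge1$, $0<\delta_0\le1$ and $R\in\mathcal P$. Let $\Omega\subset X$ be finite. Suppose that $\Gamma_{\ell(\mathcal A)}$ is $(\mathcal A,A)$-free at $(\xi,R,\delta_0)$ for every $\xi\in\Omega$. Then $\Omega$ carries an admissible field with*
$$[\mathbf P]\le C(A),\qquad|P_\xi-R|_{x,\delta_0}\le C(A)\quad(\xi\in\Omega).$$
*The constant depends only on $A,d,n,s$.*

No bound on the diameter of $\Omega$ is assumed. This allows the lemma to be applied to groups of distant parameters.

**Proof.** We use induction on $j(\mathcal A)$, for all $A$ at once. Write $\ell=\ell(\mathcal A)$. In this proof constants may depend on $A$. Take $\Lambda,q,A_1$ from Lemma 8 and $\eta=\eta(A_1)$ from Lemma 7(a).

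*Step 1: a first field.* For $\xi\in\Omega$, choose $U_\xi$ by Lemma 7(b). Since $\mathcal A$ is a label, the $\mathcal A$-coordinates of $U_\xi-U_{\xi'}$ vanish at every point and scale.

Let $\delta(\xi)$ be the largest $\delta\in(0,\delta_0]$ for which some $\xi'\in\Omega$ satisfies
$$r(\xi,\xi')\le\delta,\qquad|U_\xi-U_{\xi'}|_{x,\delta}\ge\Lambda+A.$$
Put $\delta(\xi)=0$ if there is none. The maximum is attained because $\Omega$ is finite. Then
$$|U_\xi-U_{\xi'}|_{x,\delta}\le C\qquad\text{if }\delta>0\text{ and }\delta\ge\max\{\delta(\xi),r(\xi,\xi')\}.\tag{6}$$
For $\delta(\xi)<\delta\le\delta_0$ this follows from the definition. For $\delta>\delta_0$, compare both polynomials with $R$ and use (4). The case $\delta=\delta(\xi)$ follows by continuity.

Suppose that $\delta(\xi)>0$, and let $\xi'$ be a point that realizes it. Lemma 5(b) and (2) give $P'\in\Gamma_{\ell-1}(\xi,A)$ with $|P'-U_{\xi'}|_{x,\delta(\xi)}\le A$. Hence $H_*=P'-U_\xi$ satisfies the hypotheses of Lemma 8, with index $\ell-1$ and $\delta_1=\delta(\xi)$.

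*Step 2: a regular scale.* Put
$$\sigma(\xi)=\min_{\zeta\in\Omega}\big(\delta(\zeta)+r(\xi,\zeta)\big).$$
This function is 1-Lipschitz, and $\sigma(\xi)\le\delta(\xi)$. Apply (6) at a minimizing $\zeta$ to both $\xi$ and $\xi'$, and use (4). This gives
$$|U_\xi-U_{\xi'}|_{x,\delta}\le C\qquad\text{if }\delta>0\text{ and }\delta\ge\sigma(\xi)+r(\xi,\xi').\tag{7}$$

Let $\Omega^+=\{\xi\in\Omega:\sigma(\xi)>0\}$. If $j(\mathcal A)=0$, then $\mathcal A=\mathcal M$, every $U_\xi$ equals $R$, and $\Omega^+$ is empty. In that case the induction hypothesis is not used below.

For $\xi\in\Omega^+$, let $\omega(\xi)$ be the largest integer power of $2$ not exceeding $\sigma(\xi)/q$. Put $e(\xi)=\eta\,\omega(\xi)/8$. Lemma 8 gives a label $\mathcal B(\xi)$ with $w(\mathcal B(\xi))>w(\mathcal A)$ and a polynomial $R(\xi)$ with $|R(\xi)-U_\xi|_{x,\omega(\xi)}\le1$. Moreover, $\Gamma_{\ell-1}$ is $(\mathcal B(\xi),A_1)$-free at $(\xi,R(\xi),\omega(\xi))$.

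*Step 3: types.* Let $Q(\xi)$ be the half-open cube of the grid $e(\xi)\mathbb Z^d$ that contains $x$. Take the coordinates of $R(\xi)$ at the center of $Q(\xi)$ and scale $\omega(\xi)$, and round them to multiples of a constant $\eta'>0$. Call the result $\hat R(\xi)$. By (3), we can fix $\eta'$ so that $|\hat R(\xi)-R(\xi)|_{x,\omega(\xi)}\le\eta$.

The *type* of $\xi\in\Omega^+$ is
$$a(\xi)=\big(\omega(\xi),Q(\xi),\hat R(\xi),\mathcal B(\xi)\big).$$
Consider a type $a=(\omega_a,Q_a,R_a,\mathcal B_a)$ that occurs. Let $E_a$ be the set of points of this type, and let $T_a$ be its projection to $T$. Put
$$e_a=\eta\omega_a/8,\qquad\Omega_a=\{\zeta\in\Omega:r(\zeta,E_a)\le8e_a\}.$$
By Lemma 7(a), $\Gamma_{\ell-2}$ is $(\mathcal B_a,2A_1)$-free at $(\zeta,R_a,\omega_a)$ for every $\zeta\in\Omega_a$. Since $\ell(\mathcal B_a)\le\ell-2$, induction gives an admissible field $\mathbf P^a$ on $\Omega_a$ with
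$$[\mathbf P^a]\le C,\qquad|P^a_\zeta-R_a|_{y,\omega_a}\le C.\tag{8}$$

*Step 4: bounded overlap.* Call a type $a$ *active* at $\xi\in\Omega^+$ if some $\zeta\in E_a$ satisfies $r(\xi,\zeta)\le2e_a+e(\xi)$. In that case
$$|\sigma(\xi)-\sigma(\zeta)|\le\sigma(\zeta)/4+\sigma(\xi)/8.$$
So $\sigma(\xi)$ and $\sigma(\zeta)$ agree within a factor of $2$, and $\omega_a/\omega(\xi)\in\{\frac12,1,2\}$. This has two consequences.

First, every point of $\Omega\cap B(\xi,e(\xi))$ lies within $2e_a+2e(\xi)\le6e_a$ of $E_a$, and hence belongs to $\Omega_a$. Such a point also belongs to $\Omega^+$, since $e(\xi)<\sigma(\xi)$.

Second, write
$$R_a-U_\xi=(R_a-R(\zeta))+(R(\zeta)-U_\zeta)+(U_\zeta-U_\xi).$$
By (7) and (4),
$$|R_a-U_\xi|_{x,\omega(\xi)}\le C.\tag{9}$$

Now count the types active at $\xi$. There are three choices of $\omega_a$. For each there are at most $C$ cubes $Q_a$, because $Q_a$ lies within $C\omega(\xi)$ of $x$. Given these, (9) confines $R_a$ to at most $C$ lattice points. There are at most $2^N$ labels. Thus **at most $C$ types are active at any point**, whatever the space $T$.

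*Step 5: gluing.* Choose a smooth $\psi_a:\mathbb R^d\to[0,1]$ that equals $1$ near the closure of $Q_a$ and is supported in its concentric double. Require $|\partial^\beta\psi_a|\le Ce_a^{-|\beta|}$ for $|\beta|\le m+1$. Order the finitely many types and define
$$\varphi_a(y,\tau)=\psi_a(y)\Big(1-\frac{\rho(\tau,T_a)}{e_a^s}\Big)_+,\qquad\theta_a=\varphi_a\prod_{a'<a}(1-\varphi_{a'}).$$

The function $\varphi_a$ and its derivatives in $y$ vanish at distance more than $2e_a$ from $E_a$. Hence only types active at $\xi$ contribute on $B(\xi,e(\xi))$. By Step 4, each $\theta_a$ is a $(C,\omega(\xi))$-multiplier on this ball.

We also have $\theta_a\ge0$ and $\sum_a\theta_a=1-\prod_a(1-\varphi_a)$. For $\xi\in\Omega^+$, the function $\varphi_{a(\xi)}(\cdot,t)$ equals $1$ near $x$. Therefore $\sum_a\theta_a(\cdot,t)=1$ near $x$.

Define
$$P_\xi=U_\xi\quad(\xi\notin\Omega^+),\qquad P_\xi=\sum_{a\text{ active at }\xi}\theta_a\odot_\xi P^a_\xi\quad(\xi\in\Omega^+).$$
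This field is admissible. Indeed, $U_\xi(x)\in K(\xi)$, and on $\Omega^+$ the value $P_\xi(x)$ is a convex combination of the values $P^a_\xi(x)\in K(\xi)$.

*Step 6: estimates.* For $\xi\in\Omega^+$ we have $P_\xi-U_\xi=\sum_a\theta_a\odot_\xi(P^a_\xi-U_\xi)$. By (8), (9) and Lemma 3,
$$|P_\xi-U_\xi|_{x,\omega(\xi)}\le C.\tag{10}$$
Since $\omega(\xi)\le\delta_0$, the required bound on $|P_\xi-R|_{x,\delta_0}$ follows.

Let $\xi\ne\xi'$ and $r=r(\xi,\xi')$. If $\xi\in\Omega^+$ and $r\le e(\xi)$, then
$$P_\xi-P_{\xi'}=\sum_{a\text{ active at }\xi}\Big(\theta_a\odot_\xi(P^a_\xi-U_\xi)-\theta_a\odot_{\xi'}(P^a_{\xi'}-U_\xi)\Big).$$
By (8), (9) and Lemma 3, each of these boundedly many terms has $|\cdot|_{x,r}\le C$.

In every other case $\sigma(\xi)\le Cr$, and hence $\sigma(\xi')\le Cr$. Write
$$P_\xi-P_{\xi'}=(P_\xi-U_\xi)+(U_\xi-U_{\xi'})+(U_{\xi'}-P_{\xi'}).$$
By (7), (10) and (4), each term has $|\cdot|_{x,r}\le C$. Thus $[\mathbf P]\le C$. ∎

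### 4.3 The Finiteness Principle

**Theorem 10 (Finiteness Principle for Stable Fitting).** *Let $s\ge1$, let $(T,\rho)$ be any metric space, and let $K(\xi)\subset\mathbb R^n$ be closed and convex for each $\xi\in\mathbb R^d\times T$. Let $M>0$. Suppose that every set $S\subset\mathbb R^d\times T$ of at most $2^N$ points is fitted by a family of norm at most $M$, indexed by the parameters that occur in $S$.*

*Then there is a family $(F_t)_{t\in T}$ such that, for all $x,t,t'$,*
$$F_t(x)\in K(x,t),\qquad\|F_t\|_s\le CM,\qquad\|F_t-F_{t'}\|_\infty\le CM\rho(t,t').$$
*The constant $C$ depends only on $d,n,s$.*

**Proof.** Rescale the sets $K(\xi)$. By Lemma 2(a), we may then assume the hypothesis of Lemma 4. Put $\ell=\ell(\emptyset)$. Lemmas 4 and 5(a) give a constant $A\ge1$ such that $\Gamma_\ell(\xi,A)\ne\emptyset$ for all $\xi$. Thus $\Gamma_\ell$ is $(\emptyset,A)$-free at $(\xi,0,1)$.

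By Lemma 9, every finite subset of $X$ carries an admissible field of norm at most $C$. Each condition on such a field is closed and involves at most two points, and each $P_\xi$ ranges over a compact set. Tychonoff's theorem gives an admissible field on $X$ with the same bound. Lemma 2(b) completes the proof. ∎

The converse holds by restriction. The proof uses the hypothesis only through fields on small sets. So the optimal norm is comparable to a supremum of convex programs, each with at most $N2^N+1$ unknowns.

When $T$ is a point and $s$ is an integer, Theorem 10 gives Theorem 3(B) of Fefferman, Israel and Luli (2016). When $s=1$ and the constraints lie on $\{0\}\times T$, it gives Theorem 1.1 of Fefferman and Shvartsman (2018). To see this, take a finite $T$ and rescale the compact sets and the metric together, so that the sets lie in the unit ball. Then pass to general $T$ by compactness. The number $2^n$ is known to be optimal in that theorem, so $2^N$ cannot be lowered when $s=1$.

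## 5 Applications: Optimal Stability Coefficients

From now on $n=1$. A *data set* is a nonempty compact set $Z\subset\mathbb R^d\times\mathbb R$. A function $F$ *fits $Z$ within $\varepsilon$* if $|F(x)-z|\le\varepsilon$ for all $(x,z)\in Z$. Let $\mathcal Z_\varepsilon$ be the class of data sets that some $f$ with $\|f\|_s\le1$ fits within $\varepsilon$. A fitting method receives $Z$ but not $f$.

### 5.1 A Pair of Diagrams That Is Hard to Fit

**Lemma 11.** *Let $s>1$ and $M\ge1$. There are $c,b_0>0$, depending on $s$ and $M$, such that for $0<b\le b_0$ there are marked diagrams $D_+$ and $D_-$ with the following properties.*

1. *They have the same $m+2$ sites, pairwise at least $b$ apart. They differ in one mark only, by at most $b^s/c$.*
2. *Each $D_\pm\cup\Delta$ is interpolated by a function $f_\pm$ with $\|f_\pm\|_{s'}\le1$ for all $1\le s'\le\max\{s,4\}$.*
3. *If $F_\pm$ fit $D_\pm$ within $Mb^s$, and $\|F_\pm\|_s\le M$ on $[0,1]^2$, then $\|F_+-F_-\|_\infty\ge c$.*

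**Proof.** On the unit square put $f_\pm(u,v)=av\big(1\pm(v-\frac12)\big)$, and extend by a fixed smooth cutoff. Choose $a>0$ small enough for the norm bounds in property 2. Take the sites
$$p_j=(\tfrac12+jb,\tfrac12)\quad(0\le j\le m),\qquad p_*=(\tfrac12+(m+1)b,\ \tfrac12+Lb^s),$$
with marks given by $f_\pm$. The constant $L$ is chosen below, and $b_0$ is then chosen so that the sites lie in $[\frac12,\frac34]^2$. The marks agree at each $p_j$. At $p_*$ they differ by an amount between $aLb^s$ and $2aLb^s$.

Put $G=F_+-F_-$. Then $|G(p_j)|\le2Mb^s$ and $G(p_*)\ge(aL-2M)b^s$. By Taylor's theorem, the $(m+1)$st difference of $G$ along $v=\frac12$ with step $b$ has modulus at most $CMb^s$. Hence $|G(p')|\le CMb^s$ at $p'=(\frac12+(m+1)b,\frac12)$.

Choose $L$ so large that $G(p_*)-G(p')\ge aLb^s/2$. Then $\partial_vG\ge a/2$ somewhere between $p'$ and $p_*$. This derivative is Hölder continuous with exponent $\min\{1,s-1\}$ and constant $CM$. So it is at least $a/4$ on a vertical segment whose length depends only on $s$ and $M$. Property 3 follows. ∎

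### 5.2 Accuracy versus Stability

**Theorem 12 (Optimal Stability of Smooth Fitting).** *Let $s\ge1$ and $0<\varepsilon,b\le1$.*

*(a) There is a map $Z\mapsto F_Z$ on $\mathcal Z_\varepsilon$ such that $F_Z$ fits $Z$ within $2\varepsilon$, $\|F_Z\|_s\le C$, and*
$$\|F_Z-F_{Z'}\|_\infty\le C\varepsilon^{-1}d_H(Z,Z').$$

*(b) Consider the data sets in $\mathcal Z_0$ whose sites are pairwise at least $b$ apart. On this class there is a map to exact interpolants of norm at most $C$ with stability coefficient at most $Cb^{-s}$.*

*(c) Let $s>1$, $d\ge2$ and $M\ge1$. There is $c_M>0$ such that the following holds for small $\varepsilon$ and $b$. Every map on $\mathcal Z_\varepsilon$ with norm at most $M$ and error at most $M\varepsilon$ has coefficient at least $c_M/\varepsilon$. Every interpolation map on the class in (b) with norm at most $M$ has coefficient at least $c_Mb^{-s}$.*

**Proof.** (a) Take $T=\mathcal Z_\varepsilon$ and $\rho=2^{N+1}(d+1)d_H/\varepsilon$. Put
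$$K(x,Z)=\bigcap_{z:\,(x,z)\in Z}[z-2\varepsilon,z+2\varepsilon],$$
where an empty intersection means $\mathbb R$. We verify the hypothesis of Theorem 10.

Given $Z_1,\dots,Z_k\in T$ with $k\le2^N$, choose $f_j$ of norm at most $1$ that fits $Z_j$ within $\varepsilon$. Each $f_j$ is $d$-Lipschitz. It therefore fits $Z$ within $2\varepsilon$ whenever $d_H(Z,Z_j)\le\varepsilon/(d+1)$. For $Z\in\{Z_1,\dots,Z_k\}$, put
$$\lambda_j(Z)=\big(1-(d+1)d_H(Z,Z_j)/\varepsilon\big)_+,\qquad G_Z=\frac{\sum_j\lambda_j(Z)f_j}{\sum_j\lambda_j(Z)}.$$
The denominator is at least $1$. The function $G_Z$ has norm at most $1$ and fits $Z$ within $2\varepsilon$. Also,
$$\|G_Z-G_{Z'}\|_\infty\le2\sum_j|\lambda_j(Z)-\lambda_j(Z')|\le\rho(Z,Z').$$
Theorem 10 now gives (a).

(b) Take $F_Z$ from (a) with $\varepsilon=b^s$. Let $\chi$ be smooth and supported in $\{|y|\le\frac14\}$, with $\chi(0)=1$. Put
$$\tilde F_Z=F_Z+\sum_{(x,z)\in Z}\big(z-F_Z(x)\big)\,\chi\big((\cdot-x)/b\big).$$
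The bumps have disjoint supports and coefficients of modulus at most $2b^s$. So $\tilde F_Z$ interpolates $Z$ and has norm at most $C$.

If $d_H(Z,Z')\ge b/4$, the stability bound follows from this norm bound. Otherwise the points of $Z$ and $Z'$ are paired bijectively at distance at most $d_H$. Paired coefficients differ by at most $Cb^{-s}d_H$, and paired bumps by at most $Cd_H/b$. At most two pairs contribute at any point, which proves the bound.

(c) Apply Lemma 11 in a coordinate plane, with $b=\varepsilon^{1/s}$ for the first claim and with the given $b$ for the second. ∎

### 5.3 Optimal Persistence B-Spline Grids

**Theorem 13 (Optimal Grids).** *Let $d=2$, $1<s\le4$, $s'=\min\{s,3\}$ and $0<\varepsilon\le1$. Let $\mathcal D_\varepsilon$ be the class of marked diagrams $D$ with $D\cup\Delta\in\mathcal Z_\varepsilon$.*

*(a) For every integer $h\ge\max\{4,\varepsilon^{-1/s}\}$ there is a map $D\mapsto\mathbf z(D)\in\mathbb R^{h\times h}$ on $\mathcal D_\varepsilon$ with the following properties. The associated spline $S_D$ fits $D\cup\Delta$ within $C\varepsilon$ and satisfies $\|S_D\|_{s'}\le C$ on $[0,1]^2$. Moreover,*
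$$|\mathbf z(D)-\mathbf z(D')|\le C\varepsilon^{-1}W_p(D,D')\qquad(1\le p\le\infty).$$
*The constant depends only on $s$.*

*(b) Let $M\ge1$, and let $\varepsilon$ be small in terms of $s$ and $M$. For every $h$ and $p$, every grid map on $\mathcal D_\varepsilon$ with error at most $M\varepsilon$ and $\|S_D\|_{s'}\le M$ has $W_p$ stability coefficient at least $c_M/\varepsilon$.*

**Proof.** (a) We use a standard quasi-interpolant $\mathcal Q$ (Lyche and Schumaker, 1975). For each $(i,j)$, fix a cell in the support of $B_iB_j$. Interpolate $F$ by a bicubic polynomial at $4\times4$ equally spaced points of that cell. The $(i,j)$ B-spline coefficient of this polynomial is the $(i,j)$ coefficient of $\mathcal QF$. This operator is linear and reproduces bicubic polynomials. Each coefficient is bounded by $C$ times the supremum of $|F|$ on the chosen cell.

Let $\|F\|_s\le C$, and let $P$ be its jet at a point of some cell. Since $\mathcal QF-P=\mathcal Q(F-P)$, we have $|\partial^\beta(\mathcal QF-P)|\le CH^{s-|\beta|}$ on that cell for $|\beta|\le3$. Hence, on each cell,
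$$|\partial^\beta(\mathcal QF-F)|\le CH^{s-|\beta|}\qquad(|\beta|\le m).$$

If $s>3$, this bounds the third derivatives, so $\|\mathcal QF\|_3\le C$. If $s\le3$, the derivatives of $\mathcal QF$ of order $m+1$ are bounded by $CH^{s-m-1}$. Use this bound for pairs of points at distance at most $H$, and the displayed bound for other pairs. It follows that $\|\mathcal QF\|_s\le C$.

Let $\mathbf z(D)$ be the grid of $\mathcal QF_{D\cup\Delta}$, with $F_{D\cup\Delta}$ from Theorem 12(a). Since $H\le4\varepsilon^{1/s}$, the error is at most $C\varepsilon$. Stability follows from the coefficient bound and (1).

(b) Apply Lemma 11 with $s'$ in place of $s$ and $b=\varepsilon^{1/s'}$. The diagrams $D_\pm$ belong to $\mathcal D_\varepsilon$, and $W_p(D_+,D_-)\le\varepsilon/c$. On the other hand,
$$|\mathbf z(D_+)-\mathbf z(D_-)|\ge\|S_{D_+}-S_{D_-}\|_\infty\ge c.\qquad∎$$

## 6 Discussion

Every obstruction to stable smooth fitting is visible, up to a constant, in at most $2^N$ constraints. This holds for any collection of diagrams and any distance between them. For marks that are smooth up to an error $\varepsilon$, the optimal stability coefficient has order $1/\varepsilon$, independently of the number of points and of the Wasserstein exponent.

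Theorem 10 also applies beyond diagrams. For example, $T=\mathbb R$ with $\rho=|t-t'|^{s/2}$ and $1\le s\le2$ gives a finiteness principle for parabolic Hölder spaces.

The results have limits. They are existence theorems with unspecified constants, and we have not implemented the construction. They concern methods that receive only the data, since a smooth eminence function known in advance is its own stable fit. They do not assert that a grid determines its diagram. We leave open the best finiteness number for $s>1$, and whether Theorem 12(a) holds with differences measured in $C^s$.

## Appendix: Lemmas and Proofs in Sections 3 and 4

**Proof of Lemma 2.** Normalize the given norm to $1$.

(a) Clearly $|J_xF_t|_{x,1}\le1$. With $r=r(\xi,\xi')$, write
$$J_xF_t-J_{x'}F_{t'}=J_x(F_t-F_{t'})+(J_xF_{t'}-J_{x'}F_{t'}).$$
Taylor's theorem bounds the second term by $C$ in $|\cdot|_{x,r}$. It also bounds the first term by $\rho(t,t')+Cr^s\le Cr^s$ on the cube of radius $r$ about $x$. Rescaling and equivalence of norms on $\mathcal P$ bound that term by $C$ in $|\cdot|_{x,r}$.

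(b) Fix $t$ and put $f_\beta(x)=\partial^\beta P_{(x,t)}(x)$. These functions are bounded, and
$$f_\beta(x')=\partial^\beta P_{(x,t)}(x')+O(|x-x'|^{s-|\beta|}).$$
For $|\beta|<m$ the exponent exceeds $1$, so $f_\beta$ is differentiable with $\partial_jf_\beta=f_{\beta+e_j}$. For $|\beta|=m$ the formula is the Hölder bound. Pairs with the same $x$ give $|F_t(x)-F_{t'}(x)|\le\rho(t,t')$. ∎

**Proof of Lemma 3.** The first bound is Leibniz's rule. For the second, (2) gives $|G'|_{x,\delta}\le2M$. With $\theta_t=\theta(\cdot,t)$, the difference equals
$$J_x\big(\theta_t(G-G')\big)+J_x\big((\theta_t-\theta_{t'})G'\big)+(J_x-J_{x'})(\theta_{t'}G').$$
By Leibniz's rule, the $\beta$-derivatives at $x$ of the first two terms are bounded by $CLMr^{s-|\beta|}$ and $CLMr^s\delta^{-|\beta|}$.

The derivatives of order $m+1$ of $\theta_{t'}G'$ are bounded by $CLM\delta^{s-m-1}$ between $x$ and $x'$. So the $\beta$-derivative of the third term is bounded by $CLMr^{m+1-|\beta|}\delta^{s-m-1}$. Since $r\le\delta$ and $s\le m+1$, all three bounds are at most $CLMr^{s-|\beta|}$. ∎

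**Proof of Lemma 4.** We first claim that every $k$-point metric space $S$ has a spanning tree with two properties. Some vertex has degree at least $\log_2k$. Every edge on the path between $\zeta$ and $\zeta'$ has length at most $k\,r(\zeta,\zeta')$.

For $k\ge2$, the graph that joins points at distance less than $\operatorname{diam}S/(k-1)$ is disconnected. So $S$ splits into two parts at least that far apart. Take trees in both parts by induction. Join a vertex of largest degree in the larger part to any vertex of the other part. Both properties follow.

We prove the lemma by induction on $k$, the case $k\le2^N$ being the hypothesis. For $k>2^N$, take such a tree on $S$ and a vertex $\xi_0$ of degree $p\ge N+1$. Let $S_1,\dots,S_p$ be the branches at $\xi_0$, and put $M=C\,C_{k-1}$. Define convex subsets of $\mathcal P$ as follows.

- $Y_0$ consists of the $P$ with $P(x_0)\in K(\xi_0)$.
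- For $j\ge1$, $Y_j$ consists of the values at $\xi_0$ of fields on $S_j\cup\{\xi_0\}$ that have norm at most $M$ and are admissible on $S_j$.

If $Y_j$ is omitted for some $j\ge1$, the other sets have a common point, by induction applied to $S\setminus S_j$.

If $Y_0$ is omitted, take an admissible field on $S\setminus\{\xi_0\}$ of norm at most $C_{k-1}$. Give $\xi_0$ the polynomial of its nearest neighbor if that neighbor is within distance $1$. Otherwise give it the zero polynomial. By (4), the extended field has norm at most $M$. So $Y_1,\dots,Y_p$ have a common point.

There are at least $N+2$ sets, so Helly's theorem gives a point common to all of them. The corresponding fields combine into an admissible field on $S$. If $\zeta$ and $\zeta'$ lie in different branches, both are within $k^2r(\zeta,\zeta')$ of $\xi_0$. Comparing through $\xi_0$ and using (4) bounds the norm by a constant $C_k$. ∎

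**Proof of Lemma 5.** (a) For each $S$ with at most $k_\ell$ points, consider the values at $\xi$ of admissible fields of norm at most $M$ on $S\cup\{\xi\}$. They form a compact convex set. Any $N+1$ of these sets meet, because they involve at most $k_{\ell+1}$ points. Helly's theorem applies.

(b) For each such $S$, consider the admissible fields of norm at most $M$ on $S\cup\{\xi,\xi'\}$ that equal $P$ at $\xi$. Their values at $\xi'$ form a compact convex set. Any $N+1$ of these sets meet, because $P\in\Gamma_{\ell+1}(\xi,M)$. Helly's theorem gives a common point $P'$, which has the required properties.

(c) Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to $1$ near $0$, and supported in $\{|y|<1\}$. Put
$$\theta(y,\tau)=\Big(\frac{y-x}{\delta}\Big)^\kappa\chi\Big(\frac{y-x}{\delta}\Big)\Big(1-\frac{\rho(\tau,t)}{\delta^s}\Big)_+.$$
This is a $(C,\delta)$-multiplier on every ball. It satisfies $|\theta|\le1$, and its jets vanish outside $B(\xi,\delta)$.

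Given $S$, take admissible fields $\mathbf P^\pm$ on $S\cup\{\xi\}$ of norm at most $M$ that equal $P\pm G$ at $\xi$. Put $\bar{\mathbf P}=(\mathbf P^++\mathbf P^-)/2$ and $\mathbf G=(\mathbf P^+-\mathbf P^-)/2$. The two fields
$$\zeta\mapsto\bar P_\zeta\pm\theta\odot_\zeta G_\zeta$$
are admissible because $|\theta|\le1$. At $\xi$ they equal $P\pm G^\kappa$.

It remains to bound their norms. By (4), $|G_\zeta|_{y,\delta}\le CM$ on $B(\xi,2\delta)$. Lemma 3 then gives $|\theta\odot_\zeta G_\zeta|_{y,\delta}\le CM$ for all $\zeta$. By (4), this controls the norm at scale $1$ and all pairs at distance more than $\delta$. For a pair at distance at most $\delta$, either both products vanish or both points lie in $B(\xi,2\delta)$. In the latter case Lemma 3 applies. ∎

The next lemma turns an arbitrary set of free coordinates into a label.

**Lemma 14.** *Let $\mathcal B_0\subset\mathcal M$ be nonempty. For $\nu\in\mathcal B_0$, let $G_\nu\in[-1,1]^{\mathcal M}$ have restriction $e_\nu$ to $\mathcal B_0$. Form the matrix whose rows are all the shifts $G_\nu^\kappa$, $|\kappa|\le m$. Then there is a label $\mathcal B$ with $w(\mathcal B)\ge w(\mathcal B_0)$ such that some minor with column set $\mathcal B$ has modulus at least $c>0$.*

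**Proof.** Order $\mathcal M$ by $|\beta|$, then lexicographically by $\beta$, then by $i$. Shifts preserve this order. Let $I$ be the row space, which is closed under shifts. Let $\mathcal B$ be the set of positions of first nonzero entries of vectors in $I$.

Then $\mathcal B$ is a label. By Gaussian elimination, $I$ projects isomorphically onto the $\mathcal B$-coordinates, so some minor with column set $\mathcal B$ is nonzero.

For each $j$, the number of $\mu\in\mathcal B$ with $|\mu|\le j$ equals the dimension of the projection of $I$ to the coordinates of order at most $j$. This is at least the number of $\nu\in\mathcal B_0$ with $|\nu|\le j$. Since
$$w(\mathcal B)=\alpha\,\#\mathcal B+\sum_{j=0}^{m-1}\#\{\mu\in\mathcal B:|\mu|\le j\},$$
and likewise for $\mathcal B_0$, we get $w(\mathcal B)\ge w(\mathcal B_0)$.

Now take the largest modulus among minors whose column set is a label of weight at least $w(\mathcal B_0)$. It is a continuous positive function of $(G_\nu)$, which ranges over a compact set. There are finitely many sets $\mathcal B_0$, so it has a uniform positive lower bound. ∎

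**Proof of Lemma 8.** Put $C_1=N!\,A^{2N}$ and $\Lambda=4NAC_1$. By convexity we may shrink $H_*$ so that $|H_*|_{x,\delta_1}=\Lambda$.

At each scale, form the matrix whose rows are the coordinates at $x$ of the $H_\mu$ and of $H_*$. When the scale is divided by $q'$, a minor with column set $\mathcal B$ is multiplied by $(q')^{w(\mathcal B)}$. Call a minor *heavy* if $w(\mathcal B)>w(\mathcal A)$, and *light* otherwise. The empty minor equals $1$ and is light.

*Minors at scale $\delta_1$.* Put $\lambda=(\delta_0/\delta_1)^{w(\mathcal A)}$. By (5), light minors that omit the row $H_*$ have modulus at most $C_1\lambda$. Expanding along $H_*$ shows that every light minor has modulus at most $N\Lambda C_1\lambda$.

We claim that some heavy minor has modulus at least $\Lambda\lambda/(2NA)$. Choose $\nu$ with $|c_\nu(H_*;x,\delta_1)|=\Lambda$. Since $\Lambda>A$, we have $\nu\notin\mathcal A$. The minor with all rows and with columns $\mathcal A\cup\{\nu\}$ is heavy. Expanding it along $H_*$ gives
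$$\pm\Lambda\lambda+\sum_{\mu\in\mathcal A}\pm c_\mu(H_*;x,\delta_1)\,\mathfrak m_\mu,$$
where the minors $\mathfrak m_\mu$ omit the row $H_*$. If this has modulus at least $\Lambda\lambda/2$, the claim holds. Otherwise some $|\mathfrak m_\mu|$ is at least $\Lambda\lambda/(2NA)=2C_1\lambda$. That minor cannot be light, so the claim holds again.

*Minors at scale $\delta$.* Let $\gamma$ be the least positive difference between weights of subsets of $\mathcal M$. Choose $q$ with $q^\gamma>2N^2AC_1$. At any scale $\delta\le\delta_1/q$, the heavy minor just found exceeds every light minor in modulus.

Choose a minor of largest modulus at scale $\delta$, among minors of all sizes. It is heavy. Let $\mathcal B_0$ be its column set. Multiply its rows, taken at full length, by the inverse of its submatrix. This gives polynomials $G_\nu$, $\nu\in\mathcal B_0$, with $\pi_{\mathcal B_0}(G_\nu;x,\delta)=e_\nu$.

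By Cramer's rule, each entry of the inverse and each remaining coordinate of $G_\nu$ is, up to sign, a minor divided by the chosen one. Hence
$$|G_\nu|_{x,\delta}\le1,\qquad G_\nu=b_*H_*+\sum_\mu b_\mu H_\mu,\qquad|b_*|,|b_\mu|\le1,$$
with coefficients depending on $\nu$.

*A new center.* Put $A_2=1+N^2A$. Let $\hat G_\nu=\pm G_\nu/(2NA_2)$, with the sign chosen to make the coefficient of $H_*$ nonnegative. By (5) and convexity, $U+2N\hat G_\nu\in\Gamma_\ell(\xi,A)$.

Put $R=U+\sum_\nu\hat G_\nu$. Then $|R-U|_{x,\delta}\le1$. Each $R\pm\hat G_\nu$ is a convex combination of $U$ and the points $U+2N\hat G_{\nu'}$, so it lies in $\Gamma_\ell(\xi,A)$. Lemma 5(c) now gives
$$R\pm\frac{G_\nu^\kappa}{2NA_2}\in\Gamma_\ell(\xi,CA)\qquad(\nu\in\mathcal B_0,\ |\kappa|\le m).\tag{11}$$

Lemma 14 gives a label $\mathcal B$ with $w(\mathcal B)\ge w(\mathcal B_0)>w(\mathcal A)$. Inverting the minor that it provides, we can write every $u\in\mathbb R^{\mathcal B}$ as $\pi_{\mathcal B}(W;x,\delta)$. Here $W$ is a combination of at most $N$ of the $G_\nu^\kappa$, with coefficients of modulus at most $C|u|$.

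Choose $A_1$ large in terms of $A$. For $|u|\le1/A_1$, (11) and convexity give $R+W\in\Gamma_\ell(\xi,A_1)$, and $|W|_{x,\delta}\le1$. Thus $\Gamma_\ell$ is $(\mathcal B,A_1)$-free at $(\xi,R,\delta)$. ∎

## References

- H. Adams et al. Persistence images: A stable vector representation of persistent homology. *J. Mach. Learn. Res.* 18, 2017.
- E. Bierstone and P. Milman. $C^m$-norms on finite sets and $C^m$ extension criteria. *Duke Math. J.* 137, 2007.
- P. Bubenik. Statistical topological data analysis using persistence landscapes. *J. Mach. Learn. Res.* 16, 2015.
- P. Bubenik and A. Wagner. Embeddings of persistence diagrams into Hilbert spaces. *J. Appl. Comput. Topol.* 4, 2020.
- Z. Dong, H. Lin and C. Zhou. Persistence B-spline grids: Stable vector representation of persistence diagrams based on data fitting. arXiv:1909.08417, 2019.
- C. Fefferman. A sharp form of Whitney's extension theorem. *Ann. of Math.* 161, 2005.
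- C. Fefferman, A. Israel and G. K. Luli. Finiteness principles for smooth selection. *Geom. Funct. Anal.* 26, 2016. arXiv:1511.04804.
- C. Fefferman and P. Shvartsman. Sharp finiteness principles for Lipschitz selections. *Geom. Funct. Anal.* 28, 2018. arXiv:1801.00325.
- T. Lyche and L. L. Schumaker. Local spline approximation methods. *J. Approx. Theory* 15, 1975.
- J. Reininghaus, S. Huber, U. Bauer and R. Kwitt. A stable multi-scale kernel for topological machine learning. *CVPR*, 2015.
- P. Shvartsman. The Whitney extension problem and Lipschitz selections of set-valued mappings in jet-spaces. *Trans. Amer. Math. Soc.* 360, 2008. arXiv:math/0601711.
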